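# Sharp Error Estimates for the Implicit Euler Discretization of Affine Optimal Control Problems with Switching Index Two DAEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the implicit Euler discretization, on uniform grids, of affine optimal control problems with free terminal state in which the algebraic equation of an index two DAE is replaced by a variational inequality over a box. This includes complementarity systems and Filippov systems of relay type. We consider bang-bang solutions with finitely many nondegenerate, non-simultaneous junctions that satisfy a strict minimum condition and a second order condition. Constraints that vanish at the same time are assumed to be decoupled. For discrete solutions that are optimal in a fixed neighborhood, we show that the error is governed by a problem of Diophantine approximation. Let $m$ count the crossings of switching surfaces and the departures from them caused by control jumps, and let $d$ be the number of independent directions in which these $m$ times can be varied. The $L_1$-error is always $O(h^{1/2})$. It is $O(h)$ if $d=m$, which is automatic for complementarity systems. For $0<d<m$ the order is exactly $m/(2m-d)$, under two arithmetic conditions that hold almost everywhere. Examples show that all these orders occur, so $1/2$ is the best general exponent.

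*2020 Mathematics Subject Classification.* 49M25, 49K15, 34A09, 34A36, 11J20.

*Key words and phrases.* Bang-bang control, differential-algebraic equation, complementarity system, Filippov system, error estimates, Diophantine approximation.

## 1. Introduction

In many models, the algebraic equations of a differential algebraic equation (DAE) are in force only part of the time. A body sticks until the friction force reaches its bound, and a state slides along an obstacle until the reaction vanishes. During such a phase the motion follows an index two DAE, but the phases depend on the control. The simplest direct method applies the implicit Euler scheme on a fixed grid and makes no attempt to locate them. This raises two questions:

(i) Does the first order accuracy known for permanent constraints survive?

(ii) If it does not, what is the true order?

For control-affine problems with ordinary differential equations and bang-bang solutions, order one was proved by Alt et al [2] and by Osmolovskii and Veliov [15]. Martens and Gerdts [10] introduced a discrete index reduction for index two DAEs. Martens and Schneider [11], whose paper is our starting point, used it to obtain order one for affine problems with a permanent index two constraint.

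Switching constraints lead to differential variational inequalities, see Pang and Stewart [16]. For sweeping processes and related inclusions, rates for the simulation of a given trajectory are available, see Bernicot and Venel [3] and Cao and Saoud [5]. Convergence of suitably localized discrete optimal control problems is proved, e.g., by Cao et al [4] and Dang et al [7].

Stewart and Anitescu [18] showed that fixed-grid discretizations of discontinuous systems produce gradient errors that do not vanish with the mesh size. Nurkanović et al [12] exhibited the resulting spurious solutions for complementarity formulations. This led to methods with moving grids, see Nurkanović et al [13] and Pozharskiy et al [17]. To our knowledge, no order of convergence has been established for the bang-bang optimal controls of the fixed-grid problems themselves.

We determine this order for solutions with a nondegenerate junction structure, decoupled constraints, and a second order condition. Two kinds of junctions matter: crossings of a switching surface, and releases of a constraint by a jump of the control. Each causes an error of size $h$ in the objective that depends on its position between two grid points. Moving the junction times by a distance $\rho$ costs only about $\rho^2$. The discrete optimum therefore tries to align all $m$ of these times with the grid. If they can be varied in $d$ independent directions, we obtain the following answers:

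(i) The order is one if $d=m$. This holds whenever there is no crossing.

(ii) If $0<d<m$, the order is exactly $m/(2m-d)$ under arithmetic conditions that hold almost everywhere. For example, one control switch that moves two crossings gives order $2/3$.

These statements concern the best discrete solutions in a fixed neighborhood. We make no claim about other stationary points or about multipliers.

Since the discrete gradients may be inconsistent, we cannot insert discrete KKT-points into the continuous optimality system as in [11, 15]. We expand the discrete objective instead, to second order and uniformly over all nearby feasible points. The proof uses the discrete index reduction of [10], the switching time problem of Agrachev et al [1] and Osmolovskii and Maurer [14], a form of Goh's transformation [9], and a classical transference argument from the geometry of numbers [6].

Section 2 introduces the problem and its discretization. Section 3 contains the assumptions and the main results (Theorems 3.3 and 3.4). We bound the discrete objective from below in Section 4 and construct a feasible point with a matching upper bound in Section 5. The main results are proved in Section 6, and examples follow in Section 7. Technical proofs are collected in Appendix A.

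**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the Lebesgue norms on $[0,1]$, and $\|x\|_{1,1}=\|x\|_1+\|\dot x\|_1$. Unit vectors are denoted by $\mathbf e_k$, and $B_j$ is the $j$-th column of $B$. An index set used as a subscript selects components or columns. The generic constants $\Gamma,c>0$, and those implied by $O(\cdot)$, do not depend on the mesh size or on the discrete trajectory. We abbreviate $F[t]:=F(\hat x(t))$, where $\hat x$ is the reference trajectory.

## 2. The Continuous Problem and Its Discretization

**2.1. The Continuous Problem.** For $(x,y,u)\in W_{1,1}^{n_x}\times L_1^{n_y}\times L_1^{n_u}$ we consider

$$
\begin{aligned}
\text{(OCP)}\qquad\text{Minimize}\quad & J:=\ell^\top x(1)\\
\text{subject to}\quad & \dot x=f(x,y,u):=a(x)+B(x)y+C(x)u,\qquad x(0)=x^0,\\
& 0\in g(x)+\mathcal N_Y(y),\qquad u\in U\qquad\text{a.e. in }[0,1].
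\end{aligned}
$$

Here $U$ is a compact box with nonempty interior, and $\mathcal N_Y$ is the normal cone to $Y=Y_1\times\dots\times Y_{n_y}$. Each $Y_j$ is a closed interval with endpoints $-\infty\le\underline y_j<\overline y_j\le\infty$. The inclusion means that $y\in Y$ and

$$g_j(x)>0\ \Rightarrow\ y_j=\underline y_j,\qquad g_j(x)<0\ \Rightarrow\ y_j=\overline y_j.\tag{2.1}$$

The choice $Y_j=\mathbb R$ gives an algebraic equation, $Y_j=[0,\infty)$ a complementarity condition, and $Y_j=[-1,1]$ a relay or dry friction law. Running costs that are affine in $(y,u)$, as in [11], are included by adding a state.

**2.2. Implicit Euler Discretization.** With $h=1/N$ and $t_i=ih$, the discrete problem is

$$
\begin{aligned}
\text{(DOCP)}\qquad\text{Minimize}\quad & \ell^\top x_N\\
\text{subject to}\quad & x_i=x_{i-1}+hf(x_i,y_i,u_i),\qquad x_0=x^0,\\
& 0\in g(x_i)+\mathcal N_Y(y_i),\qquad u_i\in U,\qquad i=1,\dots,N.
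\end{aligned}
$$

We call $(t_{i-1},t_i]$ a *step*. A feasible point is identified with $z_h=(x_h,y_h,u_h)$, where $x_h$ is the piecewise linear interpolant and $y_h,u_h$ are constant on steps. We denote by $s$ the piecewise linear interpolant of the values $g(x_i)$.

## 3. Assumptions and Main Result

We fix a feasible triple $(\hat x,\hat y,\hat u)$ with objective value $\hat J$. Its optimality enters only through (A4) and (A5) below.

**(A1)** The functions $a,B,C$ are of class $C^2$, and $g$ is of class $C^3$. There are times $0=\hat\theta_0<\dots<\hat\theta_{K+1}=1$, vertices $u^k$ of $U$, and index sets $A_k$ with the following property. On the *arc* $(\hat\theta_k,\hat\theta_{k+1})$ we have $\hat u=u^k$, $g_j[t]=0$ for $j\in A_k$, and $g_j[t]\ne0$ for $j\notin A_k$.

**(A2)** If $g_j[t]=0$, then $\beta_j(t):=(g_j'B_j)[t]>0$. If also $g_l[t]=0$ with $l\ne j$, then $(g_j'B_l)[t]=0$.

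For $j\notin A_k$, the component $\hat y_j$ equals an endpoint $y_j^k$ of $Y_j$ on arc $k$. Near the closed arc, the equations $g_{A_k}'(x)f(x,y^k(x),u^k)=0$ determine the remaining components of a function $y^k(x)$. We set

$$F_k(x):=f(x,y^k(x),u^k),\qquad \Delta_k:=F_k-F_{k-1},$$

$$E_k:=B_{A_k}(g_{A_k}'B_{A_k})^{-1},\qquad \Pi_k:=I-E_kg_{A_k}'.$$

Then $\Pi_kB_{A_k}=0$, $\Pi_kF_k=F_k$, and

$$f(x,y,u)=F_k+\Pi_k\big(C(u-u^k)+B(y-y^k)\big)+E_kg_{A_k}'f(x,y,u).\tag{3.1}$$

On the closed arc $k$, (A2) gives

$$(E_k)_j=B_j/\beta_j\quad(j\in A_k),\qquad \Pi_kB_j=B_j,\quad g_j'\Pi_k=g_j'\quad(j\notin A_k,\ g_j[t]=0).\tag{3.2}$$

We call $j$ *regular* at $t$ if, for each closed arc $k$ containing $t$, either $j\in A_k$ and $y_j^k[t]\in\operatorname{int}Y_j$, or $j\notin A_k$ and $g_j[t]\ne0$.

**(A3)** All indices are regular at all times, except for at most one index $j=j_k$ at each junction $\hat\theta_k$, $1\le k\le K$. Each junction has one of the following types, where all functions are evaluated at $\hat x(\hat\theta_k)$.

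- *Switch* ($k\in\mathcal S$): all indices are regular, and $u^k,u^{k-1}$ differ in exactly one component.
- *Entry* ($k\in\mathcal E$): $j\in A_k\setminus A_{k-1}$, $u^k=u^{k-1}$, $g_j'F_{k-1}>0$, and $y_j^k\in\operatorname{int}Y_j$.
- *Crossing* ($k\in\mathcal C$): $j\notin A_{k-1}\cup A_k$, $g_j=0$, $g_j'F_{k-1}>0$, and $g_j'F_k>0$. The control may jump.
- *Release* ($k\in\mathcal R$): $j\in A_{k-1}\setminus A_k$, $u^k\ne u^{k-1}$, $y_j^{k-1}\in\operatorname{int}Y_j$, and $g_j'F_k>0$.
- *Tangential exit* ($k\in\mathcal X$): $j\in A_{k-1}\setminus A_k$, $u^k=u^{k-1}$, and $\gamma_k:=g_j'F_k$ satisfies $\gamma_k=0$ and $\gamma_k'F_k>0$.

The signs are a normalization: at each junction separately, we may replace $(g_j,B_j,y_j,Y_j)$ by its negative. In formulas concerning a single junction, $j$ means $j_k$.

Applying (3.1) to the two adjacent vector fields yields, near the junction point,

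$$
\Delta_k=\begin{cases}
\Pi_kC(u^k-u^{k-1}), & k\in\mathcal S,\\
-(E_k)_j\,g_j'F_{k-1}, & k\in\mathcal E,\\
\Pi_{k-1}C(u^k-u^{k-1})+(E_{k-1})_j\,g_j'F_k, & k\in\mathcal R\cup\mathcal X.
\end{cases}\tag{3.3}
$$

In particular, $\Delta_k[\hat\theta_k]=0$ for $k\in\mathcal X$.

Next, we introduce the switching time problem. For $\theta\in\mathbb R^K$ near $\hat\theta$, put $\theta_0=0$ and $\theta_{K+1}=1$. Let $u^\theta=u^k$ and $\dot x^\theta=F_k(x^\theta)$ on $(\theta_k,\theta_{k+1})$, with $x^\theta(0)=x^0$. With $\gamma_k:=g_{j_k}$ for $k\in\mathcal E\cup\mathcal C$, define

$$\Phi(\theta):=\ell^\top x^\theta(1),\qquad G_k(\theta):=\gamma_k(x^\theta(\theta_k)),\quad k\in\mathcal E\cup\mathcal C\cup\mathcal X.$$

Let $Z(t,t')$ be the transition matrix of the linear equation whose coefficient on arc $k$ is $F_k'[t]$. Then

$$
\partial_kG_l(\hat\theta)=\begin{cases}
-\gamma_l'[\hat\theta_l]\,Z(\hat\theta_l,\hat\theta_k)\,\Delta_k[\hat\theta_k], & k<l,\\
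(\gamma_l'F_{l-1})[\hat\theta_l]>0, & k=l,\\
0, & k>l.
\end{cases}\tag{3.4}
$$

Thus the system $G(\theta)=0$ is triangular, and the times in $\mathcal S\cup\mathcal R$ are its free variables.

**(A4)** There are multipliers $\nu_k$ such that $L:=\Phi+\sum_k\nu_kG_k$ satisfies $\nabla L(\hat\theta)=0$, and $\nabla^2L(\hat\theta)$ is positive definite on $\ker G'(\hat\theta)$.

Since $\Delta_k[\hat\theta_k]=0$, we have $\nu_k=0$ for $k\in\mathcal X$. The adjoint and the switching function of arc $k$ are

$$\lambda_k(t):=Z(1,t)^\top\ell+\sum_{l\in\mathcal E\cup\mathcal C,\ l>k}\nu_lZ(\hat\theta_l,t)^\top\nabla\gamma_l[\hat\theta_l],\qquad \sigma_k(t):=(\Pi_kC)[t]^\top\lambda_k(t).$$

The condition $\nabla L(\hat\theta)=0$ then reads

$$\lambda_{k-1}^\top F_{k-1}=\lambda_k^\top F_k\quad\text{at }\hat\theta_k.\tag{3.5}$$

For $k\notin\mathcal S$ we put $\kappa_k:=\lambda_{k-1}(\hat\theta_k)^\top B_j[\hat\theta_k]$.

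**(A5)** On the closed arc $k$, each component of $\sigma_k$ is positive if that component of $u^k$ is at its lower bound, and negative otherwise. The only exception is the switching component at a junction in $\mathcal S$, which has a simple zero there. Moreover,

$$\nu_k\kappa_k<0\ \ (k\in\mathcal C),\qquad \kappa_k\ne0\ \ (k\in\mathcal X),\qquad \ell^\top B_j[1]=0\ \ (j\in A_K,\ Y_j\ne\mathbb R).$$

**Remark 3.1.**

(i) The decoupling in (A2) is void if the trajectory meets one surface at a time. For $Y=\mathbb R^{n_y}$ and nonsingular $g'B$, the substitution $\tilde y=g'(x)B(x)y$ achieves (A2) and commutes with the discretization.

(ii) Assumption (A4) says that the cost grows quadratically in the free switching times.

(iii) If the control does not jump at a crossing, (3.5) gives $-\kappa_k(\overline y_j-\underline y_j)=\nu_kg_j'F_k$. Then $\nu_k\kappa_k<0$ just means $\nu_k\ne0$. The last condition in (A5) holds for integral costs that do not contain $y_j$.

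We split $\mathcal C=\mathcal C^+\cup\mathcal C^-$ and $\mathcal X=\mathcal X^+\cup\mathcal X^-$ according to the sign of $\kappa_k$. The following lemma is proved in Appendix A.1.

**Lemma 3.2.** *Let (A1)–(A5) hold. At the junction $\hat\theta_k$ we have:*

*(i) $\lambda_k^\top H_k>0$ for $k\in\mathcal S$, where $H_k:=F_k'\Delta_k-\Delta_k'F_k$;*

*(ii) $\kappa_k=0$ for $k\in\mathcal E$, and $\kappa_k<0$ for $k\in\mathcal R$;*

*(iii) $\lambda_k^\top B_j$ has the sign of $\kappa_k$ for $k\in\mathcal C$, and $g_j'F_{k-1}>\beta_j(\overline y_j-\underline y_j)$ for $k\in\mathcal C^+$.*

*Furthermore, for $\theta$ near $\hat\theta$,*

$$L(\theta)\ge\hat J+c|\theta-\hat\theta|^2-\Gamma\sum_{k\in\mathcal E\cup\mathcal C\cup\mathcal X^+}G_k(\theta)^2.\tag{3.6}$$

We call the junctions in $\mathcal C\cup\mathcal R$ *locked* and denote their number by $m$. Let $Q:\mathbb R^K\to\mathbb R^m$ select the locked coordinates, and put

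$$\hat\tau:=Q\hat\theta,\qquad \mathcal T:=Q\ker G'(\hat\theta),\qquad d:=\dim\mathcal T.$$

The space $\mathcal T$ consists of the first order variations of the locked times that the free switching times can produce. With a fixed vector $b\in\mathbb R^m$, given in (4.10), we define $\rho_h>0$ by

$$\rho_h^2:=h^2+\min_{\tau\in h\mathbb Z^m}\Big(|\tau-\hat\tau|^2+\operatorname{dist}(\tau-\hat\tau+hb,\mathcal T)\Big).\tag{3.7}$$

For $m=0$ this means $\rho_h=h$. Finally, $\mathcal F_h(\upsilon)$ denotes the set of feasible points of (DOCP) with $\|x_h-\hat x\|_\infty+\|u_h-\hat u\|_1\le\upsilon$.

**Theorem 3.3.** *Let (A1)–(A5) hold. There are $\upsilon,c,\Gamma>0$ and $J_1\in\mathbb R$ such that, for all sufficiently small $h$, the objective attains its minimum $\hat J_h$ on $\mathcal F_h(\upsilon)$. Every minimizer $(\hat x_h,\hat y_h,\hat u_h)$ is a local solution of (DOCP), and*

$$\|\hat x_h-\hat x\|_{1,1}+\|\hat y_h-\hat y\|_1+\|\hat u_h-\hat u\|_1\le\Gamma\rho_h,\tag{3.8}$$

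$$c\rho_h^2-\Gamma h^2\le\hat J_h-\hat J-hJ_1\le\Gamma\rho_h^2.\tag{3.9}$$

For $0<d<m$ we call $\mathcal T$ *Diophantine* if for every $\epsilon>0$ there is $c_\epsilon>0$ with

$$\operatorname{dist}(p,\mathcal T)\ge c_\epsilon|p|^{-\frac d{m-d}-\epsilon}\qquad\text{for all }p\in\mathbb Z^m\setminus\{0\}.\tag{3.10}$$

Almost every $d$-dimensional subspace is Diophantine. Indeed, for fixed $p$, the subspaces violating (3.10) with $c_\epsilon=1$ have measure $O(|p|^{-m-\epsilon(m-d)})$, so the Borel–Cantelli lemma applies.

**Theorem 3.4.** *Let (A1)–(A5) hold, and choose any minimizers as in Theorem 3.3.*

*(i) We always have $\rho_h\le\Gamma h^{1/2}$. If $d=m$, then $\rho_h\le\Gamma h$. The equality $d=m$ holds if there is no crossing, in particular if all $Y_j$ are unbounded.*

*(ii) Let $0<d<m$, let $\mathcal T$ be Diophantine, and put*

$$\alpha:=\frac m{2m-d}.$$

*Then $\rho_h=O(h^{\alpha-\epsilon})$ for every $\epsilon>0$. If (3.10) holds with $\epsilon=0$, then $\rho_h=O(h^\alpha)$.*

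*(iii) If in the situation of (ii) we have $\hat\tau\notin\mathcal T+\mathbb Z^m$, then $\|\hat u_h-\hat u\|_1$ is not $O(h^{\alpha+\epsilon})$ for any $\epsilon>0$.*

*(iv) In the situation of (ii), there is a null set in $\mathbb R^m$, depending only on $\mathcal T$, with the following property. If $\hat\tau$ lies outside it, then for every $\epsilon>0$*

$$h^{\alpha+\epsilon}\le\|\hat u_h-\hat u\|_1\le h^{\alpha-\epsilon}$$

*for all $N$ outside a set of density zero.*

## 4. Growth of the Discrete Objective

Assumptions (A1)–(A5) are in force from now on. The *window* $I_k$ is the union of the steps that meet $(\hat\theta_k-r,\hat\theta_k+r)$. We first fix a small $r>0$, then a small $\upsilon$, and then take $h$ small relative to $\upsilon$. Generic constants may depend on $r$, but not on $\upsilon$.

We call $x$ *consistent* if $0\in g(x)+\mathcal N_Y(y)$ for some $y$. The set of consistent points is closed, so it contains $x^0$. The next lemma is proved in Appendix A.2.

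**Lemma 4.1.** *There is $\mathbb M>0$, independent of $r,\upsilon,h$, with the following property. Let $x_{i-1}$ be consistent, $|x_{i-1}-\hat x(t_{i-1})|\le\upsilon$, and $u_i\in U$. Then step $i$ of (DOCP) has a solution with $|x_i-\hat x(t_i)|\le2\upsilon$. For every such solution, all components of $y_i$ have modulus less than $\mathbb M$.*

Let $z_h\in\mathcal F_h(\upsilon)$, and let $t$ lie on arc $k$ or in an adjacent window. If $j$ belongs to $A_k$ or is the junction index of the window containing $t$, then

$$\dot s_j=(g_j'F_k)[t]+\beta_j(t)\big(y_{h,j}-y_j^k[t]\big)+(g_j'C)[t](u_h-u^k)+\text{remainder}.\tag{4.1}$$

The remainder is $O(\upsilon)$ outside the windows. Inside them it is $O(r)$ with a constant independent of $r$. To see this, write $\dot s_j=g_j'[t]f(\hat x(t),y_h,u_h)+O(\upsilon)$. For $l\ne j$, either $y_{h,l}=y_l^k$ by (2.1), or $g_j'B_l$ vanishes by (A2) at $t$ or at the junction of the window.

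If $j\in A_k$ and $s_j(t_i)\ne0$, then $y_{h,j}$ is an endpoint of $Y_j$ on step $i$. By (A3) and (4.1), on this step

$$\operatorname{sign}(s_j(t_i))\,\dot s_j\le-c+\Gamma|u_h-u^k|.\tag{4.2}$$

The only exception is the case $s_j(t_i)>0$ in the window of a tangential exit of $j$. In the window of a switch, $u^k$ may be replaced in (4.2) by any convex combination of the two adjacent vertices, as one sees by averaging (4.1) over the two arcs.

**4.1. Schedules and Defects.** The *natural schedule* $\theta\in\mathbb R^K$ of $z_h$ is defined as follows.

- For $k\in\mathcal S$, write the switching component of $u_h$ on $I_k$ as that of $u^{k-1}+\varphi(t)(u^k-u^{k-1})$, with $0\le\varphi\le1$. Choose $\theta_k$ such that $\int_{I_k}(\varphi-\mathbf 1_{t>\theta_k})\,dt=0$.
- For $k\in\mathcal E\cup\mathcal C^+$, take the first grid point in $I_k$ with $s_j\ge0$.
- For $k\in\mathcal R\cup\mathcal C^-\cup\mathcal X^-$, take the last grid point in $I_k$ with $s_j\le0$.
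- For $k\in\mathcal X^+$, fix a zero $t^*\in I_k$ of $\gamma_k(x_h(\cdot))$, and take the first grid point $t_i\ge t^*$ with $s_j(t_i)\ge0$.

A *schedule* is the natural schedule, or a vector obtained from it by replacing the locked entries by grid points within distance $\upsilon$ of the respective $\hat\theta_k$. Given a schedule, let $k(t)=k$ on $(\theta_k,\theta_{k+1}]$, and call $j$ *active* at $t$ if $j\in A_{k(t)}$.

Three functions $W,v,n$ measure how far $z_h$ is from following its schedule. On $I_k$ with $k\in\mathcal S$, let $W$ be the primitive of $\varphi-\mathbf 1_{t>\theta_k}$ that vanishes at the ends of $I_k$, and put

$$v:=u_h-u^\theta-\dot W(u^k-u^{k-1}).$$

Thus the switching component of $v$ vanishes on this window. Elsewhere, let $W=0$ and $v=u_h-u^\theta$. On each window $W$ first increases and then decreases, with $|\dot W|\le1$. Hence

$$W\ge0,\qquad \|W\|_\infty+\|\dot W\|_1\le\Gamma\|W\|_1^{1/2}.\tag{4.3}$$

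Let $n_j=0$ if $j$ is active, and $n_j=y_{h,j}-y_j^{k(t)}$ otherwise. We modify this on the step that ends at $\theta_k$ for $k\in\mathcal E\cup\mathcal C^+$. There we write, for $j=j_k$,

$$y_{h,j}-\overline y_j=n_j+\zeta_k/h,\qquad n_j:=\begin{cases}0,&k\in\mathcal E,\\ y_{h,j}-\underline y_j,&k\in\mathcal C^+.\end{cases}$$

This defines $\zeta_k=O(h)$, with $\zeta_k=-h(\overline y_j-\underline y_j)$ for $k\in\mathcal C^+$. By (2.1), $n$ is supported in the windows with $k\in\mathcal C\cup\mathcal R\cup\mathcal X$, and there only in the component $j_k$. We set

$$V:=\|v\|_1,\qquad D:=V+\|W\|_1+\|n\|_1+\sum_{k\in\mathcal C}|s_j(\theta_k)|,$$

$$\delta_0:=h+\sqrt V,\qquad \eta:=h+D,\qquad \delta:=h+|\theta-\hat\theta|+\sqrt D.$$

A control that is close to $\hat u$ in $L_1$ may drive the state off an active constraint many times. The next lemma, proved in Appendix A.3, bounds these excursions.

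**Lemma 4.2.** *The natural schedule exists. Every schedule satisfies $\delta\le\Gamma\sqrt\upsilon$. On every maximal interval $I$ on which $j$ is active,*

$$\sup_I|s_j|+\int_I|\dot s_j|\,dt\le\Gamma\delta_0^2,\qquad \int_I|s_j|\,dt\le\Gamma\delta_0^3.$$

*For $k\in\mathcal X$ we have $\int_{I_k}|n|\,dt\le\Gamma\delta_0^2$ and $|\gamma_k(x_h(\theta_k))|\le\Gamma\delta_0$. For $k\in\mathcal X^+$ we have $|\gamma_k(x_h(\theta_k))|\le\Gamma(h+V)$.*

In particular, $\delta_0\le\delta$ and $\delta_0^2\le2\eta\le2\delta$.

We now compare $x_h$ with $x^\theta$. With $k=k(t)$ and all coefficients evaluated at $\hat x(t)$, put

$$\omega:=\Pi_k(Cv+Bn)+WH+\sum_{j\in A_k}\frac{B_j}{\beta_j}\dot s_j,$$

where $H=H_l$ on $I_l$, $l\in\mathcal S$. Lemma 4.2 gives $\|\omega\|_1\le\Gamma(D+h^2)$. We also need the following vectors, which depend only on the reference triple:

$$\xi_l:=\frac12\sum_{k<l}\int_{\hat\theta_k}^{\hat\theta_{k+1}}Z(\hat\theta_l,t)(\Pi_kF_k'F_k)[t]\,dt-\sum_{k\in\mathcal C^+,\,k\le l}(\overline y_{j_k}-\underline y_{j_k})Z(\hat\theta_l,\hat\theta_k)B_{j_k}[\hat\theta_k].$$

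**Lemma 4.3.** *For every schedule,*

$$\|x_h-\hat x\|_{1,1}+\|y_h-\hat y\|_1+\|u_h-\hat u\|_1\le\Gamma\delta.\tag{4.4}$$

*For $l\in\{1,\dots,K+1\}\setminus\mathcal S$, the difference $e:=x_h-x^\theta$ satisfies $|e(\theta_l)|\le\Gamma\eta$ and*

$$e(\theta_l)=h\xi_l+\sum_{k\in\mathcal E,\,k\le l}\zeta_kZ(\hat\theta_l,\hat\theta_k)B_{j_k}[\hat\theta_k]+\int_0^{\theta_l}Z(\hat\theta_l,t)\omega(t)\,dt+O(\eta\delta).\tag{4.5}$$

The proof is given in Appendix A.4. For $l\in\mathcal E\cup\mathcal C$ the time $\theta_l$ is a grid point, so the lemma implies

$$G_l(\theta)=s_j(\theta_l)-g_j'[\hat\theta_l]\,e(\theta_l)+O(\eta\delta).\tag{4.6}$$

**4.2. Expansion of the Objective.** We define

$$J_1:=\ell^\top\xi_{K+1}+\sum_{l\in\mathcal E\cup\mathcal C}\nu_l\gamma_l'[\hat\theta_l]\xi_l.$$

**Theorem 4.4.** *Let $z_h\in\mathcal F_h(\upsilon)$. For every schedule,*

$$|J(z_h)-L(\theta)-hJ_1|\le\Gamma(D+\eta\delta).\tag{4.7}$$

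*For the natural schedule,*

$$J(z_h)\ge\hat J+hJ_1+c\delta^2-\Gamma h^2.\tag{4.8}$$

*Proof.* We have $J(z_h)=L(\theta)+\ell^\top e(1)-\sum_l\nu_lG_l(\theta)$. Insert (4.6) and (4.5). The coefficient of $\zeta_k$ for $k\in\mathcal E$ is $\kappa_k=0$, so

$$J(z_h)=L(\theta)+hJ_1+\int_0^1\lambda_{k(t)}^\top\omega\,dt-\sum_{k\in\mathcal E\cup\mathcal C}\nu_ks_j(\theta_k)+O(\eta\delta).$$

On a maximal interval where $j$ is active, we integrate $\mu_j\dot s_j$ by parts, where $\mu_j:=\lambda_{k(t)}^\top B_j/\beta_j$. This function is piecewise Lipschitz continuous. Its jumps inside the interval are $O(\delta)$, because $g_{j_k}'B_j$ vanishes at $\hat\theta_k$ for $j_k\ne j$. By Lemma 4.2, only the boundary terms remain, up to $O(\eta\delta)$.

The boundary term at $t=0$ vanishes. The one at $t=1$ vanishes by (A5), or because $s_j\equiv0$ when $Y_j=\mathbb R$. At an entry, the term is $(\nu_k-\kappa_k/\beta_j)s_j(\theta_k)+O(\eta\delta)$, which cancels $-\nu_ks_j(\theta_k)$. Therefore

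$$J(z_h)=L(\theta)+hJ_1+P+O(\eta\delta),\tag{4.9}$$

where, with $k=k(t)$ under the integral,

$$P:=\int_0^1\big(\sigma_k^\top v+W\lambda_k^\top H+\lambda_k^\top\Pi_kBn\big)dt-\sum_{k\in\mathcal C}\nu_ks_j(\theta_k)+\sum_{k\in\mathcal R\cup\mathcal X}\frac{\kappa_k}{\beta_j(\hat\theta_k)}s_j(\theta_k).$$

Since $|P|\le\Gamma(D+h^2)$, this proves (4.7).

For the natural schedule we claim that $P\ge cD$. By (A5) and Lemma 3.2(i), the first two terms of the integrand are at least $c(|v|+W)$. On $I_k$, the coefficient of $n_j$ has the sign of $\kappa_k$ and is bounded away from zero, by (3.2) and Lemma 3.2. The signs of the remaining terms follow from (2.1) and the choice of $\theta_k$:

| Junction | Multipliers | $n_j$ on $I_k$ | $s_j(\theta_k)$ |
|---|---|---|---|
| $\mathcal R\cup\mathcal X^-$ | $\kappa_k<0$ | $=0$ | $\le0$ |
| $\mathcal X^+$ | $\kappa_k>0$ | $\ge0$ | $\ge0$ |
| $\mathcal C^-$ | $\kappa_k<0<\nu_k$ | $\le0$ | $\le0$ |
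| $\mathcal C^+$ | $\nu_k<0<\kappa_k$ | $\ge0$ | $\ge0$ |

This proves the claim.

By Lemmas 4.2 and 4.3, we have $G_k(\theta)=O(\eta)$ for $k\in\mathcal E\cup\mathcal C\cup\mathcal X^+$. Hence (3.6) and (4.9) give

$$J(z_h)\ge\hat J+hJ_1+c\big(|\theta-\hat\theta|^2+D\big)-\Gamma(h+D)\delta.$$

We absorb $\Gamma D\delta$ using $\delta\le\Gamma\sqrt\upsilon$, and $\Gamma h\delta$ using Young's inequality. This yields (4.8). □

**4.3. Position of the Locked Times.** Let

$$\mathcal K:=\{\vartheta\in\mathbb R^K\mid G_l'(\hat\theta)\vartheta=0\text{ for }l\in\mathcal E\cup\mathcal C\}.$$

By (3.4), the coordinates in $\mathcal X$ do not occur in these equations, so $Q\mathcal K=\mathcal T$. We fix $\tilde b\in\mathbb R^K$ and define $b$ by

$$G_l'(\hat\theta)\tilde b=\gamma_l'[\hat\theta_l]\xi_l\quad(l\in\mathcal E\cup\mathcal C),\qquad b:=Q\tilde b.\tag{4.10}$$

For $k\in\mathcal E$, (3.2) and (3.3) show that $\zeta_kB_j=-\zeta_k'\Delta_k$ at the junction, with a number $\zeta_k'=O(h)$. Moreover, $\partial_kG_k(\hat\theta)=-g_j'\Delta_k$ there. Put

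$$\vartheta^h:=\theta-\hat\theta+h\tilde b+\sum_{k\in\mathcal E}\zeta_k'\mathbf e_k.$$

Then (3.4), (4.5), and (4.6) give, for every schedule and $l\in\mathcal E\cup\mathcal C$,

$$G_l'(\hat\theta)\vartheta^h=s_j(\theta_l)-\int_0^{\theta_l}g_j'[\hat\theta_l]Z(\hat\theta_l,t)\omega(t)\,dt+O\big(|\theta-\hat\theta|^2+\eta\delta\big).\tag{4.11}$$

**Lemma 4.5.** *For every schedule, the point $\tau:=Q\theta\in h\mathbb Z^m$ satisfies*

$$\operatorname{dist}(\tau-\hat\tau+hb,\mathcal T)\le\Gamma\delta^2,\qquad |\tau-\hat\tau|\le\Gamma\big(h+\delta^2+\|u_h-\hat u\|_1\big).$$

*Moreover, $\rho_h\le\Gamma\delta$.*

*Proof.* The right-hand side of (4.11) is $O(\delta^2)$. Thus $\operatorname{dist}(\vartheta^h,\mathcal K)\le\Gamma\delta^2$, and applying $Q$ gives the first estimate. Together with $|\tau-\hat\tau|\le\delta$, it implies $\rho_h\le\Gamma\delta$.

For $k\in\mathcal S\cup\mathcal R$, the definitions of $\theta_k$ and $v$ give $|\theta_k-\hat\theta_k|\le\Gamma(\|u_h-\hat u\|_1+V)$. Solving the triangular system (4.11) for the coordinates in $\mathcal E\cup\mathcal C$ gives the second estimate. □

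## 5. Existence of a Discrete Solution

We now show that the lattice point in (3.7) is realized by a feasible point with small objective value. Feasibility comes from the following lemma, proved in Appendix A.5.

**Lemma 5.1.** *Let $u_h$ be admissible discrete controls with $\|u_h-\hat u\|_1\to0$ as $h\to0$. For small $h$ there is $z_h\in\mathcal F_h(\upsilon)$ with control $u_h$.*

**Theorem 5.2.** *For small $h$, the minimum $\hat J_h$ over $\mathcal F_h(\upsilon)$ is attained, and*

$$\hat J_h\le\hat J+hJ_1+\Gamma\rho_h^2.$$

*Proof.* The set $\mathcal F_h(\upsilon)$ is compact by Lemma 4.1. It suffices to construct one element that satisfies the bound.

*Step 1: The competitor.* Inserting a lattice point nearest to $\hat\tau$ into (3.7) shows $\rho_h\le\Gamma\sqrt h$. Let $\tau$ attain the minimum in (3.7), and choose $\vartheta\in\mathcal K$ with

$$|\vartheta|\le\Gamma\rho_h,\qquad |Q\vartheta-(\tau-\hat\tau+hb)|\le\rho_h^2.$$

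Let $\theta^\flat$ be the vector $\hat\theta+\vartheta-h\tilde b$ with its locked entries replaced by $\tau$. Let $u_h$ be the stepwise average of $u^{\theta^\flat}$, and take $z_h$ from Lemma 5.1. We use its schedule $\theta$ with $Q\theta=\tau$.

Then $\theta_k=\theta_k^\flat$ for $k\in\mathcal S$, $V=0$, $\delta_0=h$, and $\|W\|_1\le\Gamma h^2$. At a release, Lemma 4.2 gives $|s_j(\theta_k)|\le\Gamma h^2$, and (4.1) gives $\dot s_j\ge c$ after $\theta_k$. Hence $n=0$ in this window. Setting

$$D_k:=\int_{I_k}|n|\,dt+|s_j(\theta_k)|,\qquad k\in\mathcal C,$$

we obtain from Lemma 4.2 that $D\le\Gamma h^2+\sum_{k\in\mathcal C}D_k$. Apart from the terms containing $n$ in the crossing windows, $\omega$ is $O(h^2)$ in $L_1$.

*Step 2: Crossings.* Let $k\in\mathcal C$. We claim that $s_j(\theta_k)$ and the values of $-n_j$ on $I_k\cap[0,\theta_k]$ are all nonnegative or all nonpositive.

For $k\in\mathcal C^-$ we have $n_j\le0$ there. If $n_j\ne0$ on step $i$, then $s_j(t_i)\ge0$. A later step before $\theta_k$ that ends with $s_j<0$ would have $y_{h,j}=\overline y_j$, and so $\dot s_j>0$ by (4.1). Thus $s_j$ stays nonnegative up to $\theta_k$.

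For $k\in\mathcal C^+$, Lemma 3.2(iii) and (4.1) give $\dot s_j>0$ before $\theta_k$. Before the last step we have $n_j\le0$. If $n_j\ne0$ on one of these steps, then $s_j(\theta_k)>0$, and so $n_j=0$ on the last step. Otherwise, $n_j>0$ on the last step forces $s_j(\theta_k)\le0$. This proves the claim.

After $\theta_k$ we have $\dot s_j\ge c$, so $n_j$ vanishes beyond $\theta_k+\Gamma|s_j(\theta_k)|$. The weight $g_j'[\hat\theta_k]Z(\hat\theta_k,t)(\Pi_{k-1}B_j)[t]$ is at least $c$ on $I_k$. Consequently,

$$D_k\le\Gamma\,\Big|s_j(\theta_k)-\int_{I_k\cap[0,\theta_k]}g_j'[\hat\theta_k]Z(\hat\theta_k,t)(\Pi_{k-1}B_j)[t]\,n_j\,dt\Big|.\tag{5.1}$$

*Step 3: Induction over the junctions.* Put

$$\psi:=\vartheta^h-\vartheta,\qquad \Theta:=\rho_h^2+|\theta-\hat\theta|^2+\eta\delta.$$

Then $\psi_k=0$ for $k\in\mathcal S$ and $|Q\psi|\le\rho_h^2$. Since $\vartheta\in\mathcal K$, the left-hand side of (4.11) equals $G_l'(\hat\theta)\psi$. It involves only the $\psi_k$ with $k\le l$ and $k\notin\mathcal X$.

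We show, in increasing order of $l$, that $|\psi_l|\le\Gamma\Theta$ for $l\in\mathcal E$ and $D_l\le\Gamma\Theta$ for $l\in\mathcal C$. For $l\in\mathcal E$, the right-hand side of (4.11) is $O(\Theta)$ by the induction hypothesis, and we solve for $\psi_l$. For $l\in\mathcal C$, the left-hand side is $O(\Theta)$. So are all terms on the right except those in (5.1), which therefore gives $D_l\le\Gamma\Theta$.

It follows that $D\le\Gamma\Theta$, and that $|\theta_k-\hat\theta_k|\le\Gamma(\rho_h+\Theta)$ for $k\notin\mathcal X$. For $k\in\mathcal X$, Lemmas 4.2 and 4.3 give $G_k(\theta)=O(\eta)$, because $\delta_0=h$. By (3.4), the same bound on $|\theta_k-\hat\theta_k|$ holds for these $k$. Hence $\delta\le\Gamma(\rho_h+\sqrt\Theta)$ and

$$\Theta\le\Gamma\big(\rho_h^2+\Theta^2+h\sqrt\Theta+\delta\Theta\big).$$

Since $\Theta\le\Gamma\upsilon$ and $\delta\le\Gamma\sqrt\upsilon$, we conclude that $\Theta\le\Gamma\rho_h^2$. The assertion follows from (4.7) and $L(\theta)\le\hat J+\Gamma|\theta-\hat\theta|^2$. □

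## 6. Error Estimates for Local Solutions

*Proof of Theorem 3.3.* Take a minimizer and its natural schedule. Theorems 4.4 and 5.2 give

$$c\delta^2-\Gamma h^2\le\hat J_h-\hat J-hJ_1\le\Gamma\rho_h^2.$$

Thus $\delta\le\Gamma\rho_h$, and (4.4) yields (3.8). Lemma 4.5 gives $\rho_h\le\Gamma\delta$, which yields (3.9). As $\rho_h\to0$, the restriction to the $\upsilon$-neighborhood is inactive for small $h$. The minimizer is therefore a local solution of (DOCP). □

*Proof of Theorem 3.4.* (i) Insert a lattice point nearest to $\hat\tau$ into (3.7). The distance term is $O(h)$, and it vanishes if $d=m$. The release times are free variables in (3.4), so $d=m$ if $\mathcal C=\emptyset$. By (2.1), a crossing requires $Y_j$ to be bounded.

(ii) Put $w:=d/(m-d)$ and $R:=N^{1-\alpha}$, so that

$$h^2R^2=hR^{-w}=h^{2\alpha}.\tag{6.1}$$

Write $q_\parallel$ and $q_\perp$ for the orthogonal projections of $q$ onto $\mathcal T$ and $\mathcal T^\perp$. The convex body

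$$\mathcal B:=\{q\mid |q_\parallel|\le R,\ |q_\perp|\le R^{-w}\}$$

has a volume independent of $R$. Let $\Lambda_i$ be the least factor such that $\Lambda_i\mathcal B$ contains $i$ linearly independent integer points. Condition (3.10) gives $\Lambda_1\ge cR^{-\epsilon}$, with $c$ depending on $\epsilon$. Minkowski's second theorem [6, Chapter VIII] states that $\Lambda_1\cdots\Lambda_m\operatorname{vol}\mathcal B\le2^m$. Hence $\Lambda_m\le\Gamma R^{(m-1)\epsilon}$.

Rounding the coordinates with respect to $m$ independent integer points of $\Lambda_m\mathcal B$ shows that every translate of $m\Lambda_m\mathcal B$ meets $\mathbb Z^m$. Choose an integer point $p\in N\hat\tau-b+m\Lambda_m\mathcal B$ and insert $\tau=hp$ into (3.7). By (6.1),

$$\rho_h\le\Gamma h^\alpha R^{(m-1)\epsilon}.$$

This proves (ii), including the case $\epsilon=0$.

For the lower bounds, fix $0<\epsilon<1-\alpha$. Call $N$ *exceptional* if $\|\hat u_h-\hat u\|_1\le h^{\alpha+\epsilon}$. For such $N$, Lemma 4.5 and $\delta^2\le\Gamma\rho_h^2\le\Gamma h$ show that $N\hat\tau-b\in\mathbb Z^m+q$ for some $q$ with

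$$|q_\parallel|\le\Gamma RN^{-\epsilon},\qquad |q_\perp|\le\Gamma N\rho_h^2\le R^{-w}N^{o(1)}.$$

Define

$$\mathcal B_N:=\{q\mid |q_\parallel|\le RN^{-\epsilon/2},\ |q_\perp|\le R^{-w}N^{w\epsilon/4}\}.$$

Fix $l\in\mathbb N$. If $N$ is large and both $N$ and $N+l$ are exceptional, subtraction eliminates $b$ and gives

$$l\hat\tau\in\mathbb Z^m+\mathcal B_N.\tag{6.2}$$

(iii) If the assertion fails, then for some $\epsilon$ all large $N$ are exceptional. By (6.2) there are $p_N\in\mathbb Z^m$ with $\hat\tau-p_N\in\mathcal B_N$. The difference $p_{N+1}-p_N$ has norm at most $\Gamma RN^{-\epsilon/2}$ and distance at most $\Gamma R^{-w}N^{w\epsilon/4}$ from $\mathcal T$. If it were nonzero, (3.10) would bound this distance from below by $R^{-w}N^{w\epsilon/2-o(1)}$. Hence $p_N$ is eventually equal to a fixed $p$. Since $R^{-w}N^{w\epsilon/4}\to0$, we obtain $\hat\tau-p\in\mathcal T$, a contradiction.

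(iv) The union of the sets $\mathcal B_N$ with $2^i\le N<2^{i+1}$ has volume $O(2^{-id\epsilon/4})$. Multiplication by $l$ preserves Lebesgue measure on $\mathbb R^m/\mathbb Z^m$. By the Borel–Cantelli lemma, for almost every $\hat\tau$ the relation (6.2) holds for only finitely many $N$. We take the union of these null sets over all $l$ and all rational $\epsilon$. It depends only on $\mathcal T$. Outside it, the exceptional numbers are finite in number or their gaps tend to infinity, so they have density zero. The upper bound follows from (ii) and (3.8). □

## 7. Examples

Time and running costs are understood to be added as states.

**Example 7.1 (All orders occur).** Let $1\le d\le m$, and let $T\in\mathbb R^{m\times d}$ have rank $d$ and satisfy $\sum_{j,i}|T_{ji}|\le1/10$. Choose

$$0<\hat\vartheta_1<\dots<\hat\vartheta_d\le\tfrac14,\qquad \tfrac12\le\hat\tau_1<\dots<\hat\tau_m\le\tfrac9{10}.$$

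With $u(t)\in[0,1]^d$, consider the relay problem

$$
\begin{aligned}
\text{Minimize}\quad&\int_0^1\Big[\sum_{i=1}^d(t-\hat\vartheta_i)u_i+\sum_{j=1}^m\Big(y_j+\tfrac23(Tu)_j\Big)\Big]dt\\
\text{subject to}\quad&\dot x_j=2+y_j+(Tu)_j,\qquad 0\in x_j+\mathcal N_{[-1,1]}(y_j),\\
&x_j(0)=-3\hat\tau_j-(T\hat\vartheta)_j,\qquad j=1,\dots,m.
\end{aligned}
$$

For every control, $x_j$ increases strictly and crosses zero at a time $\tau_j$ with $|\tau_j-\hat\tau_j|\le1/30$. Let $\hat u_i:=\mathbf 1_{[0,\hat\vartheta_i]}$. Using $\int_0^1y_j\,dt=2\tau_j-1$ and $x_j(\tau_j)=0$, we find

$$
\begin{aligned}
J-\hat J&=\sum_i\int_0^1|t-\hat\vartheta_i|\,|u_i-\hat u_i|\,dt+\frac23\sum_j\int_{\tau_j}^1(Tu)_j\,dt\\
&\ge\frac12\sum_i\int_0^1|t-\hat\vartheta_i|\,|u_i-\hat u_i|\,dt.
\end{aligned}
$$

Hence $\hat u$ is the unique global solution. It has $d$ switches and $m$ crossings. Denoting the variable switching times by $\vartheta$, we compute

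$$\nu_k=-\tfrac23,\quad \kappa_k=\tfrac13\quad(k\in\mathcal C),\qquad L=\hat J+\tfrac12|\vartheta-\hat\vartheta|^2,\qquad \mathcal T=\operatorname{range}T.$$

The $i$-th component of the switching function is $t-\hat\vartheta_i+\frac23\sum_jT_{ji}\mathbf 1_{t>\hat\tau_j}$. Thus (A1)–(A5) hold.

For a stepwise constant control, the discrete and the exact $y_j$ differ on at most one step. The two objectives therefore differ by $O(h)$, uniformly in the control. So the global solutions of (DOCP) converge to the reference solution, and for small $h$ they are exactly the minimizers of Theorem 3.3.

Every $d$-dimensional subspace is the range of an admissible $T$. By Theorem 3.4, every order $m/(2m-d)$ with $0<d<m$ therefore occurs for global discrete solutions. Taking $d=1$ and $m\to\infty$ shows that the exponent $1/2$ in Theorem 3.4(i) cannot be increased.

For a concrete case, take

$$d=1,\qquad m=2,\qquad T=\tfrac1{25}(1,\sqrt2)^\top,\qquad \hat\vartheta_1=\tfrac14,\qquad \hat\tau=\big(\tfrac12,\tfrac34\big).$$

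Since $|p_2^2-2p_1^2|\ge1$ for $p\in\mathbb Z^2\setminus\{0\}$, condition (3.10) holds with $\epsilon=0$. Also $\hat\tau\notin\mathcal T+\mathbb Z^2$. The control error is thus $O(h^{2/3})$, and it is not $O(h^{2/3+\epsilon})$ for any $\epsilon>0$.

**Example 7.2 (A complementarity system).** Consider the cost $\int_0^1\big((\frac34-t)u-x\big)dt$ subject to

$$\dot x=u+y,\qquad 0\le x\perp y\ge0,\qquad x(0)=\tfrac14,\qquad |u|\le1.$$

Let $\hat u=-1$ before $t=1/2$ and $\hat u=1$ afterwards. This extremal has an entry at $1/4$ and a release at $1/2$. As a function of the release time $\vartheta$, the cost has derivative $\vartheta-1/2$. The switching functions of the three arcs are $1/2$, $3/4-t$, and $-1/4$. Hence (A1)–(A5) hold with $d=m=1$, and the error is $O(h)$.

## Appendix A. Proofs

**A.1. Proof of Lemma 3.2.** (i) The function $\lambda_k^\top\Delta_k=\sigma_k^\top(u^k-u^{k-1})$ passes from positive to negative values through a simple zero. Its derivative there is $-\lambda_k^\top H_k$.

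(ii) At an entry we have $g_j'F_k=0$, and at a release $\lambda_{k-1}=\lambda_k$. In both cases (3.5) gives $\lambda_{k-1}^\top\Delta_k=0$. By (3.2) and (3.3), this means $\kappa_k=0$ at an entry, and

$$\kappa_k\,g_j'F_k/\beta_j=-\sigma_{k-1}^\top(u^k-u^{k-1})<0$$

at a release.

(iii) We have $\lambda_k^\top B_j=\kappa_k-\nu_k\beta_j$, which has the sign of $\kappa_k$. Moreover, (3.2) and (A5) give

$$\nu_kg_j'C(u^k-u^{k-1})=(\sigma_{k-1}-\sigma_k)^\top(u^k-u^{k-1})\ge0.$$

For $\nu_k<0$ it follows that

$$g_j'F_{k-1}-\beta_j(\overline y_j-\underline y_j)=g_j'F_k-g_j'C(u^k-u^{k-1})>0.$$

It remains to prove (3.6). For $k\in\mathcal X$ we have $\Delta_k=(E_{k-1})_j\gamma_k$ and $\nu_k=0$. Hence $\partial_kL(\theta)=-p_k(\theta)G_k(\theta)$ with a continuous function $p_k$ satisfying $p_k(\hat\theta)=\kappa_k/\beta_j$. Therefore

$$\nabla^2L(\hat\theta)\mathbf e_k=-\frac{\kappa_k}{\beta_j}\nabla G_k(\hat\theta),\qquad \partial_kG_l(\hat\theta)=0\quad(l\ne k).$$

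The common kernel of the $G_l'(\hat\theta)$ with $l\in\mathcal E\cup\mathcal C\cup\mathcal X^+$ is thus the direct sum of $\ker G'(\hat\theta)$ and the lines $\mathbb R\mathbf e_k$, $k\in\mathcal X^-$. These summands are mutually orthogonal with respect to $\nabla^2L(\hat\theta)$, and this form is positive definite on each. For large $\Gamma$, the function $L+\Gamma\sum_{l\in\mathcal E\cup\mathcal C\cup\mathcal X^+}G_l^2$ therefore has zero gradient and positive definite Hessian at $\hat\theta$. This gives (3.6). □

**A.2. Proof of Lemma 4.1.** Let $\mathbb M_0$ bound the moduli of all finite endpoints of the $Y_j$, and let $\mathbb M>\mathbb M_0$ be large. Suppose that $(x_i,y_i)$ solves the difference equation, that $|x_i-\hat x(t_i)|\le2\upsilon$, and that

$$0\in g(x_i)+\mathcal N_{Y'}(y_i),\qquad\text{where }Y'=Y\ \text{ or }\ Y'=Y\cap[-\mathbb M,\mathbb M]^{n_y}.$$

If $y_{i,l}>\mathbb M_0$, then $\overline y_l=\infty$, and so $g_l(x_i)\le0\le g_l(x_{i-1})$. The case $y_{i,l}<-\mathbb M_0$ is symmetric. All these indices satisfy $g_l[t_i]=O(\upsilon)$. By compactness, (A2) holds for them up to an error that tends to zero with $\upsilon$.

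Let $y_{i,j}$ be a component of largest modulus, and suppose that $y_{i,j}\ge\mathbb M$. Then

$$0\ge\frac{g_j(x_i)-g_j(x_{i-1})}h\ge c\,y_{i,j}-\Gamma,$$

with constants independent of $\mathbb M$. This is impossible for large $\mathbb M$. The same argument excludes $y_{i,j}\le-\mathbb M$.

For existence, let $Y'$ be the truncated box. For small $h$, the contraction principle gives a continuous solution $X(y)=x_{i-1}+O(h)$ of $X=x_{i-1}+hf(X,y,u_i)$ for $y\in Y'$. A variational inequality with a continuous map on a nonempty compact convex set has a solution [8, Corollary 2.2.5]. We apply this to $y\mapsto g(X(y))$ on $Y'$. By the bound above, the truncation is inactive. □

**A.3. Proof of Lemma 4.2.**

*Step 1: Junctions outside $\mathcal X$.* We have $|s_j-g_j[\cdot]|\le\Gamma\upsilon$. For switches and crossings, the definition and transversality give $|\theta_k-\hat\theta_k|\le\Gamma\upsilon$.

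At an entry, $s_j<0$ on $I_k$ before $\hat\theta_k-\Gamma\upsilon$. As long as $s_j$ remains negative after $\hat\theta_k$, (4.2) gives $\dot s_j\ge c-\Gamma|u_h-\hat u|$. Since $|s_j|\le\Gamma\upsilon$ there, this can last only for a time $\Gamma\upsilon$.

At a release, $s_j>0$ on $I_k$ after $\hat\theta_k+\Gamma\upsilon$. By (4.2), $s_j$ cannot be positive at all grid points of $[\hat\theta_k-\Gamma\upsilon,\hat\theta_k]$ if $\Gamma$ is large.

So these $\theta_k$ exist and lie within $\Gamma\upsilon$ of $\hat\theta_k$. They determine $v$ and $W$. All terms of $D$, except possibly those from exit windows, are $O(\upsilon)$.

*Step 2: Active constraints.* Consider a maximal interval on which $j$ is active. If it ends in a tangential exit of $j$, we stop at the left end of that window.

Initially $|s_j|\le\Gamma V$. This is clear at $t=0$. At an entry with $s_j(\theta_k)>0$, it follows from (4.2) on the preceding step. On each step with $s_j(t_i)\ne0$, (4.2) gives

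$$|s_j(t_i)|-|s_j(t_{i-1})|\le h(-c+\Gamma|v|).$$

On the other steps, the left-hand side is nonpositive. Summation shows that $|s_j|\le\Gamma V$, and that the steps with $s_j(t_i)\ne0$ have total length at most $\Gamma V$. As $\dot s_j$ is bounded, we obtain $\int|\dot s_j|\le\Gamma V$ and $\int|s_j|\le\Gamma V(V+h)$.

*Step 3: Tangential exits.* Let $k\in\mathcal X$. On $I_k$ put

$$\tilde n:=y_{h,j}-\underline y_j\ge0,\qquad \gamma(t):=\gamma_k(x_h(t)).$$

Applying the argument of Step 2 to the negative part of $s_j$ gives $s_j\ge-\Gamma V$. It also shows that the steps on which $s_j$ is negative at an endpoint have total length at most $\Gamma V$. Let $\varpi$ be the indicator function of these steps plus $|v|+|\dot s_{A_k}|$. By Step 2, $\int_{I_k}\varpi\le\Gamma V$. From (3.1),

$$\dot x_h=F_k(x_h)+\Pi_kB_j\tilde n+O(\varpi+h),\qquad \dot s_j=\gamma+g_j'\Pi_kB_j\tilde n+O(\varpi+h),\tag{A.1}$$

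where $g_j'\Pi_kB_j\ge c$.

On a step without a negative endpoint, $\tilde n>0$ implies $s_j(t_i)=0$ and $\dot s_j\le0$. Hence, on all of $I_k$,

$$\tilde n\le\Gamma(|\gamma|+\varpi+h).\tag{A.2}$$

The constants in (A.1) and (A.2) do not depend on $r$. Since $\gamma=O(r)$ and $\gamma_k'F_k>0$ at the junction, it follows that $\dot\gamma\ge c-\Gamma\varpi$.

The function $\gamma_k[\cdot]$ has a simple zero at $\hat\theta_k$. So $\gamma$ has a zero $t^*$, and every such zero is $\hat\theta_k+O(\upsilon)$. We obtain

$$\operatorname{sign}(t-t^*)\gamma(t)\ge c|t-t^*|-\Gamma V,\qquad |\gamma(t)|\le\Gamma|t-t^*|.$$

Choose $\Gamma_1$ large. On steps before $t^*-\Gamma_1\delta_0$ with $s_j(t_i)\ne0$, (A.1) and (4.2) give

$$|s_j(t_i)|-|s_j(t_{i-1})|\le h(-\delta_0+\Gamma\varpi).\tag{A.3}$$

These steps have total length at most $\Gamma V/\delta_0\le\Gamma\delta_0$. In particular, $s_j$ vanishes at a grid point in $[t^*-\Gamma\delta_0,t^*]$. After $t^*+\Gamma_1\delta_0$ we have $\dot s_j\ge\delta_0-\Gamma\varpi$. Since $s_j\ge-\Gamma V$, we get $s_j>0$ after $t^*+\Gamma\delta_0$.

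Thus $\theta_k$ exists and $|\theta_k-t^*|\le\Gamma\delta_0$. For $k\in\mathcal X^+$, the bound on the negative steps gives $0\le\theta_k-t^*\le h+\Gamma V$. This proves the estimates for $\gamma(\theta_k)$.

On steps within $\Gamma\delta_0$ of $t^*$, the increment of $|s_j|$ is at most $\Gamma h(\delta_0+\varpi)$. Together with (A.3), this shows that the positive increments of $|s_j|$ up to $\theta_k$ sum to at most $\Gamma\delta_0^2$. Steps with a sign change contribute at most $\Gamma V$ to $\int|\dot s_j|$. Hence $\sup|s_j|+\int|\dot s_j|\le\Gamma\delta_0^2$ on $I_k\cap[0,\theta_k]$. The support of $s_j$ in this set has measure at most $\Gamma\delta_0$, so $\int|s_j|\le\Gamma\delta_0^3$.

Finally, $n_j=\tilde n\,\mathbf 1_{t>\theta_k}$ is supported within $\Gamma\delta_0$ of $t^*$, and (A.2) gives $\int_{I_k}|n|\le\Gamma\delta_0^2$. Combined with Step 1, this yields $\delta\le\Gamma\sqrt\upsilon$. □

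**A.4. Proof of Lemma 4.3.** Let $\bar n$ be $n$ with the terms $\zeta_k/h$ added back, and put $\pi:=|v|+|\bar n|+|\dot s_{A_{k(t)}}|$. Lemma 4.2 gives $\|\pi\|_1\le\Gamma\eta$. We write $k=k(t)$, and $\Delta=\Delta_l$ on $I_l$ for $l\in\mathcal S$.

On step $i$, Taylor's formula gives

$$g'(x_i)\dot x_h=\dot s+\frac h2g''(x_i)(\dot x_h,\dot x_h)+O(h^2),\qquad x_i=x_h(t)+(t_i-t)\dot x_h.$$

We insert this into (3.1) at $x_i$. First we get $\dot x_h=F_k(x_h)+O(h+\pi+|\dot W|)$, and then

$$\dot x_h=F_k(x_h)+\dot W\Delta(x_h)+\chi,$$

where, with coefficients evaluated at $x_h(t)$,

$$\chi=\Pi_k(Cv+B\bar n)+E_k\dot s_{A_k}+(t_i-t)F_k'F_k+\frac h2E_kg_{A_k}''(F_k,F_k)+O\big(h(h+\pi+|\dot W|)\big).$$

By (4.3), the remainder is $O(h\delta)$ in $L_1$, and $\|\chi\|_1\le\Gamma\eta$.

To remove $\dot W$, let $\tilde x(t)$ be the image of $x_h(t)$ under the flow of $\Delta$ at time $-W(t)$. Outside the switch windows, $\tilde x=x_h$. The flow preserves $\Delta$, and $F'\Delta-\Delta'F=H$ for both adjacent vector fields $F$. Therefore

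$$\dot{\tilde x}=F_k(\tilde x)+WH(\tilde x)+\chi+O(W^2+W|\chi|).$$

Gronwall's lemma gives $\|\tilde x-x^\theta\|_\infty\le\Gamma\eta$. In particular, $|e(\theta_l)|\le\Gamma\eta$ for $l\notin\mathcal S$, and $\tilde x$, $x_h$, $x^\theta$ are all uniformly within $\Gamma\delta$ of $\hat x$.

We now linearize the equation for $\tilde x-x^\theta$ and evaluate all coefficients at $\hat x(t)$. The resulting error is $O(\eta\delta)$ in $L_1$. The same bound holds for two further replacements:

- We replace $F_{k(t)}'[t]$ by the coefficient defining $Z$. They differ only on a set of measure $O(\delta)$.
- We replace $(E_k)_j$ by $B_j/\beta_j$. By (3.2), they differ by $O(\delta)$.

Next, apply the variation of constants formula. The factor $t_i-t$ multiplies a piecewise Lipschitz function, so it may be replaced by its mean $h/2$ with error $O(h^2)$. Differentiating $g_{A_k}'F_k\equiv0$ gives $g_{A_k}''(F_k,F_k)=-g_{A_k}'F_k'F_k$. The two terms of order $h$ thus combine to $\frac h2\Pi_kF_k'F_k$.

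Finally, we move $\theta$ to $\hat\theta$ in this term, in the terms containing $\zeta_k$, and in the first argument of $Z$. This costs $O(\eta\delta)$. With (3.2), we arrive at (4.5).

For (4.4), note that $\|u_h-\hat u\|_1\le V+\Gamma\|\dot W\|_1+\Gamma|\theta-\hat\theta|$. Solving $g_{A_k}'(x_i)\dot x_h=\dot s_{A_k}+O(h)$ for the active components gives $|y_h-y^k(x_i)|\le\Gamma(h+\pi+|\dot W|)$. This bounds $\|y_h-\hat y\|_1$, and the state equations then bound $\|\dot x_h-\dot{\hat x}\|_1$. □

**A.5. Proof of Lemma 5.1.** We first show that $\hat x$ is the only trajectory for $\hat u$ with bounded $y$. Suppose that such a trajectory $x$ agrees with $\hat x$ up to $t_0\in[\hat\theta_k,\hat\theta_{k+1})$. Just after $t_0$, we have $y_j=y_j^k$ if $g_j[t_0]\ne0$. For the other indices, (A2) gives

$$\frac d{dt}g_j(x)=(g_j'F_k)[t_0]+\beta_j(t_0)\big(y_j-y_j^k[t_0]\big)+o(1).$$

For $j\in A_k$, this shows that $|g_j(x)|$ decreases wherever it is positive. Hence $g_j(x)=0$. An index $j\notin A_k$ with $g_j[t_0]=0$ occurs only if $t_0=\hat\theta_k$ and $j=j_k$.

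At a crossing or a release the derivative is positive, so $y_j=y_j^k$. At a tangential exit, the formula shows that $g_j(x)$ cannot become negative. With $\tilde n=y_j-\underline y_j$, (3.1) gives

$$\dot x=F_k+\Pi_kB_j\tilde n,\qquad \frac d{dt}g_j(x)=\gamma_k(x)+g_j'\Pi_kB_j\tilde n.$$

The derivative of $g_j(x)$ vanishes almost everywhere on its zero set, so $\tilde n\le\Gamma|\gamma_k(x)|$. Thus $\gamma_k(x)$ increases strictly from zero, which gives $g_j(x)>0$ and $\tilde n=0$. In every case $\dot x=F_k(x)$ just after $t_0$, and uniqueness follows.

Now construct the discrete trajectory by Lemma 4.1, stopping at the first grid point where $|x_i-\hat x(t_i)|\ge\upsilon/2$. Suppose that this happens for a sequence $h\to0$. Along a subsequence, the stopping times converge to some $\bar t>0$, the states converge uniformly, and the $y_h$ converge weakly-$*$.

Since $f$ is affine in $(y,u)$, the limit solves the differential equation with control $\hat u$ on $[0,\bar t\,]$. It satisfies $y\in Y$ by convexity, and (2.1) by uniform convergence. But $|x(\bar t)-\hat x(\bar t)|=\upsilon/2$, which contradicts uniqueness. For small $h$ the construction therefore reaches $t=1$ and gives an element of $\mathcal F_h(\upsilon)$. □
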